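# Sharp dimension bounds for stability in strictly quasiconvex set optimization under gamma convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karuna and Lalitha introduced a gamma convergence of set-valued maps and stated four kinds of stability results for it. We determine how far these results hold. As stated, all four fail, because the convergence is not inherited by subsequences. We then consider a compact convex feasible set of dimension $d$ and an image space of dimension at least two. The original and perturbed maps are assumed to be continuous, compact-valued and $l$-$K$-strictly quasiconvex, with values in a common compact set. In this class, upper convergence of the efficient sets is guaranteed exactly when $d<\infty$, internal stability exactly when $d\le2$, lower convergence along a subsequence exactly when $d\le1$, and external stability in the image space exactly when $d=0$. For such maps and $d<\infty$, recovery sequences alone give upper convergence, and lower convergence at every relative boundary point of the efficient set. For $d\le2$, pointwise convergence of such maps gives complete Painlevé–Kuratowski convergence.

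*Mathematics Subject Classification.* 49J53, 90C31, 49K40.

*Key words and phrases.* Set optimization, Γ-convergence, strict quasiconvexity, Painlevé–Kuratowski convergence, stability.

## 1. Introduction

In set optimization, feasible points are ranked by comparing their image sets. Stability theory asks whether solutions of approximating problems approach solutions of the original problem, and whether every original solution is reached in this way. Gutiérrez et al. [3] formulated these questions in the image space as external and internal stability.

For vector problems, and for set-valued problems under the vector criterion, perturbations of the objective were studied in [2, 6, 10, 11, 12]. Under the set criterion, perturbations of the feasible set were treated in [3, 8]. Later work covers the set less order [1], general ordering sets [13], parametric problems [14], and approximate solutions for maps with cone sequentially compact values [4]. The convergence theorems for perturbed objectives that we know control the perturbed values along *every* convergent sequence. They do so through continuous convergence, convergence of graphs or epigraphs, or a lower limit inequality.

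The closest work is that of Karuna and Lalitha [9]. Their gamma convergence requires a recovery sequence at each point. Along any other convergent sequence, it requires convergence of the values only on some subsequence. The proofs in [9] apply this second requirement after a subsequence has already been extracted. That step is legitimate if every subsequence of the maps is assumed to gamma converge, which under their compactness hypothesis amounts to continuous convergence. For the definition as stated, the conclusions fail even for continuous real functions on an interval (Example 4.1).

In this paper we show that a substantial part of the theory survives when all the maps are continuous, compact-valued and strictly quasiconvex in the sense used in [9]. How much survives depends on the dimension $d$ of the compact convex feasible set. For image spaces of dimension at least two, and under the compactness hypothesis of [9], Theorem 6.3 gives the following answer.

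| Conclusion | Statement in [9] | Guaranteed exactly when |
|---|---|---|
| upper convergence | Corollaries 5.2, 5.3 | $d<\infty$ |
| internal stability | Theorems 6.6, 6.8 | $d\le2$ |
| lower convergence along a subsequence | Corollaries 6.6, 6.7 | $d\le1$ |
| external stability | Theorem 5.4, Corollary 5.4 | $d=0$ |

Counterexamples are constructed on every feasible set outside these ranges. In dimension three they come from projections onto tightly wound helicoids.

The positive results also apply independently of this particular gamma convergence. Within the same class of maps and for $d<\infty$, Theorems 5.1 and 6.1 use recovery sequences only. They give complete convergence whenever the efficient set has empty interior. The classical precedent is that pointwise convergence of finite convex functions on an open convex subset of $\mathbb R^d$ is locally uniform [15, Theorem 10.8]. No such uniformity holds here, so we work with cones of descent directions instead.

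Section 2 fixes the notation. Section 3 develops domination and descent properties, and Section 4 examines the convergence of maps. External and internal stability are treated in Sections 5 and 6. Section 7 concludes the paper.

## 2. Preliminaries

Let $X$ and $Y\ne\{0\}$ be real normed spaces, and let $K\subseteq Y$ be a closed convex pointed cone with nonempty interior. Throughout, $S\subseteq X$ is nonempty, compact and convex, and $d$ is the dimension of its affine hull. If $d<\infty$, we identify this hull with Euclidean $\mathbb R^d$ and take interiors there. The open ball with centre $z$ and radius $r$ is $B(z,r)$.

For a sequence of sets, $\operatorname{Li}A_n$ consists of the limits of sequences with $x_n\in A_n$ for large $n$, and $\operatorname{Ls}A_n$ consists of the corresponding limits along subsequences. Both sets are closed. We write $A_n\xrightarrow{K}A$ when both equal $A$. For nonempty compact subsets of a fixed compact set, this is equivalent to convergence in the Hausdorff metric $H$.

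For nonempty compact $A,B\subseteq Y$, the lower set relations are
$$A\preceq B\iff B\subseteq A+K,\qquad A\prec B\iff B\subseteq A+\operatorname{int}K.$$
Fix $e\in Y$ such that $e+y\in K$ whenever $\|y\|\le1$. We use the scalarization of Hernández and Rodríguez-Marín [5],
$$G(A,B)=\min\{t\in\mathbb R:B+te\subseteq A+K\}.$$
On nonempty compact sets it is finite and has the following standard properties (see also [4]):
$$A\preceq B\iff G(A,B)\le0,\qquad A\prec B\iff G(A,B)<0,$$
$$G(A,A)=0,\qquad G(A,A'')\le G(A,A')+G(A',A''),\qquad G(A,B)\le H(A,B).$$
In particular, $G$ is continuous, $\preceq$ is closed, and $\prec$ is open and irreflexive. A chain of these relations containing a strict one gives a strict relation.

For $F:S\rightrightarrows Y$, put
$$D(x)=\{u\in S:F(u)\preceq F(x)\}.$$
A point $x$ is *$l$-efficient* if $F(x)\preceq F(u)$ for all $u\in D(x)$. It is *$l$-weak efficient* if no $u\in S$ satisfies $F(u)\prec F(x)$. We denote the set of $l$-efficient points by $E$. For a perturbed map $F_n$ we write $D_n$ and $E_n$.

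**Definition 2.1.** [7, 9] The map $F$ is *$l$-$K$-strictly quasiconvex* if
$$F(u)\preceq F(x),\quad u\ne x,\quad 0<\lambda<1\quad\Longrightarrow\quad F(\lambda u+(1-\lambda)x)\prec F(x).$$

We call $F$ *regular* if it has nonempty compact values, is continuous for $H$, and is $l$-$K$-strictly quasiconvex. Maps into $\mathbb R^m$ are regarded as singleton-valued and are ordered by $\mathbb R^m_+$.

## 3. Domination and descent properties

In this section, $F$ is regular.

**Lemma 3.1.** *The following hold.*

(i) *The set $E$ is closed. It equals both the set of $l$-weak efficient points and $\{x:D(x)=\{x\}\}$.*

(ii) *$D(x)\cap E\ne\emptyset$ for every $x\in S$.*

(iii) *If $x\in E$, every neighbourhood of $x$ contains $D(w)$ for all $w$ sufficiently close to $x$.*

*Proof.* (i) If $D(x)=\{x\}$, then $x$ is efficient in both senses. Otherwise, Definition 2.1 gives $m$ with $F(m)\prec F(x)$, and $x$ is efficient in neither sense. The complement of $E$ is open because $\prec$ is open.

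(ii) Order the compact sets $D(u)$, $u\in D(x)$, by inclusion. A chain of them has a common point $w$, and $D(w)$ is a lower bound. Zorn's lemma gives a minimal $D(u)$, and this $u$ is efficient.

(iii) This follows from the closedness of the graph of $D$, the compactness of $S$, and (i). □

**Remark 3.1.** Regular maps satisfy all the side conditions used in [9]. Part (ii) is the $l$-domination property. Applying it to a point that strictly dominates a given inefficient point gives $l$-weak domination. Part (i) gives the uniqueness condition in [9, Corollary 6.6]. Finally, compact values have weak minimal points.

For $v\in S$, define the cone of descent directions
$$C(v)=\{\xi: v+s\xi\in S\text{ and }F(v+s\xi)\prec F(v)\text{ for some }s>0\}.$$
It does not contain $0$, and it is nonempty exactly when $v\notin E$. By Definition 2.1, a direction $\xi\in C(v)$ satisfies $F(v+s\xi)\prec F(v)$ for all small $s>0$. The corresponding cone for $F_n$ is $C_n(v)$.

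Part (ii) of the next lemma shows that a local descent direction controls the whole opposite ray. Its proof is a connectedness argument of the kind used for incomplete preferences by Schmeidler [16].

**Lemma 3.2.** *The following hold.*

(i) *$C(v)$ is convex.*

(ii) *If $\xi\in C(v)$, $t>0$ and $v-t\xi\in S$, then $F(v)\prec F(v-t\xi)$.*

(iii) *If $F(w_k)\preceq\dots\preceq F(w_0)$, then $\operatorname{conv}\{w_0,\dots,w_k\}\subseteq D(w_0)$.*

*Proof.* (i) Let $\xi,\eta\in C(v)$. Choose $t>0$ such that $b=v+t\eta$ satisfies $F(b)\prec F(v)$. For small $s>0$, the point $a=v+s\xi$ satisfies $F(b)\prec F(a)\prec F(v)$. Hence $F(m)\prec F(v)$ for every $m\in[a,b]$. Every convex combination of $\xi$ and $\eta$ is a positive multiple of some such $m-v$.

(ii) Choose $u=v+s\xi$, $s>0$, with $F(u)\prec F(v)$, and let
$$T=\{\tau\in[0,t]:F(u)\prec F(v-\tau\xi)\}.$$
This set is relatively open and contains $0$. If $\tau>0$ belongs to its closure, then $F(u)\preceq F(v-\tau\xi)$. Since $v$ lies strictly between $u$ and $v-\tau\xi$, we obtain
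$$F(u)\prec F(v)\prec F(v-\tau\xi).$$
Thus $T$ is also closed, so $T=[0,t]$. The last display with $\tau=t$ proves the claim.

(iii) By induction and transitivity, $\operatorname{conv}\{w_1,\dots,w_k\}\subseteq D(w_1)\subseteq D(w_0)$. By Definition 2.1, $D(w_0)$ is star-shaped about $w_0$. □

## 4. Convergence of set-valued maps

We recall the notion under study.

**Definition 4.1.** [9, Definition 4.5] We write $F_n\xrightarrow{\Gamma}F$ if the following hold for every $x\in S$.

(a) Some sequence $x_n\to x$ in $S$ satisfies $F_n(x_n)\xrightarrow{K}F(x)$.

(b) Every sequence $x_n\to x$ in $S$ has a subsequence with $F_{n_k}(x_{n_k})\xrightarrow{K}F(x)$.

The compactness hypothesis of [9] is

**(C)** the set $\operatorname{cl}\bigcup_n\bigcup_{x\in S}F_n(x)$ is compact.

For compact-valued maps satisfying (C), condition (a) is equivalent to

**(R)** for every $x\in S$ there is a sequence $x^n\to x$ in $S$ with $H(F_n(x^n),F(x))\to0$.

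A superscript $n$ on a point will always denote such a *recovery sequence*.

By Lemma 3.1(i), the conclusions of [9] listed in the introduction take the following form for regular maps.

- *Upper convergence:* $\operatorname{Ls}E_n\subseteq E$.
- *Internal stability:* for every $x\in E$ there are a subsequence $\{n_k\}$ and $u_k\in E_{n_k}$ with $u_k\to x$ and $F_{n_k}(u_k)\xrightarrow{K}F(x)$.
- *Lower convergence along a subsequence:* $E\subseteq\operatorname{Li}E_{n_k}$ for some subsequence $\{n_k\}$.
- *External stability:* every sequence $x_n\in E_n$ has a subsequence with $x_{n_k}\to x\in E$ and $F_{n_k}(x_{n_k})\xrightarrow{K}F(x)$.

The first example shows that the hypotheses of [9] imply none of these conclusions.

**Example 4.1.** Let $z_n$ alternate between two distinct points of $S$, and put
$$\varphi_n(x)=\max\{0,1-n\|x-z_n\|\}.$$
The closed set $\operatorname{Li}\{\varphi_n=0\}$ contains every point of $S$ other than these two, so it equals $S$. If $x_n\to x$, choose a parity for which $z_n\ne x$. Then $\varphi_n(x_n)=0$ for all large $n$ of that parity. Thus $\varphi_n\xrightarrow{\Gamma}0$.

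Now take $S=[0,1]$, let $z_n$ alternate between $1/2$ and $1$, and set
$$f(x)=x,\qquad f_n(x)=x-2\varphi_n(x).$$
Then $f_n\xrightarrow{\Gamma}f$ and (C) holds. The limit is regular. Each $f_n$ attains its minimum and so has both domination properties. However, $E_n=\{z_n\}$ and $E=\{0\}$. All the statements of [9] listed in the introduction therefore fail for this sequence.

We next record one consequence of each half of Definition 4.1.

**Lemma 4.1.** *Let $d<\infty$, let $F_n,F$ be regular, and assume (R). Suppose that, along a subsequence, $w_{i,n}\to w_i$ in $S$ for $0\le i\le k$, that nonempty compact sets $A_n$ converge to a compact set $A$ for $H$, and that*
$$F_n(m)\preceq A_n\quad\text{for all }m\in\operatorname{conv}\{w_{0,n},\dots,w_{k,n}\}.$$
*If $T=\operatorname{conv}\{w_0,\dots,w_k\}$ has nonempty interior, then $F(m)\preceq A$ for all $m\in T$.*

*Proof.* Let $m\in\operatorname{int}T$. Along the subsequence, the approximating polytopes eventually contain a fixed neighbourhood of $m$, and hence contain $m^n$. Passing to the limit gives $F(m)\preceq A$. Continuity extends this to $T$. □

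**Lemma 4.2.** *Let $F_n,F$ be regular, with $F_n\xrightarrow{\Gamma}F$ and (C). For $z\in S$ and $\varepsilon>0$, there are $\rho>0$ and an infinite set $N\subseteq\mathbb N$ such that*
$$H(F_n(w),F(z))\le\varepsilon\qquad(n\in N,\ w\in S\cap B(z,\rho)).$$

*Proof.* Otherwise there are $m_1<m_2<\cdots$ such that, for each $n\ge m_j$, the inequality fails at some point of $S\cap B(z,1/j)$. Choose such a point $x_n$ for $m_j\le n<m_{j+1}$. Then $x_n\to z$, and this sequence violates (b). □

Our examples will be vector-valued. The next lemma transfers them to any ordered image space of dimension at least two.

**Lemma 4.3.** *Let $\dim Y\ge2$ and $Q=[-R,R]^m$. There is a topological embedding $J$ of $Q$ into the nonempty finite subsets of a compact subset of $Y$ such that*
$$J(a)\preceq J(b)\iff a_j\le b_j\text{ for all }j,\qquad J(a)\prec J(b)\iff a_j<b_j\text{ for all }j.$$

*Proof.* The connected set $Y\setminus\{0\}$ is not the union of the disjoint, nonempty, relatively closed sets $K\setminus\{0\}$ and $-K\setminus\{0\}$. Choose $v\notin K\cup(-K)$. Since $K$ is closed, we may multiply $v$ by a large constant so that $kv+se\notin K$ for all integers $k\ne0$ and all $|s|\le2R$. Put
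$$J(a)=\{jv+a_je:1\le j\le m\}.$$
Points with different indices $j$ are incomparable, which gives both equivalences. The map $J$ is continuous and injective on the compact set $Q$, so it is an embedding. □

For uniformly bounded maps into $\mathbb R^m$, composition with $J$ therefore gives (C). It preserves regularity, gamma convergence, efficient sets, and the failure of each of the four conclusions.

## 5. External stability

We first show that, for regular maps in finite dimension, upper convergence does not need condition (b).

**Theorem 5.1.** *Suppose that*

(i) *$d<\infty$;*

(ii) *$F$ and all the maps $F_n$ are regular;*

(iii) *condition (R) holds.*

*Then $\operatorname{Ls}E_n\subseteq E$.*

*Proof.* Suppose that $w_k\in E_{n_k}$ and $w_k\to x\notin E$. The set $\{u\in S:F(u)\prec F(x)\}$ is nonempty and open in $S$. It therefore contains affinely independent points $u_0,\dots,u_d$. Let $u$ be their barycentre.

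For small $\lambda\in(0,1)$, the point $v=(1-\lambda)x+\lambda u$ satisfies $F(u_i)\prec F(v)$ for every $i$. Hence, for large $n$,
$$u_i^n-v^n\in C_n(v^n)\qquad(0\le i\le d).$$
The points $m_k=\lambda^{-1}(v^{n_k}-(1-\lambda)w_k)$ converge to $u$. For large $k$, they therefore lie in $\operatorname{conv}\{u_0^{n_k},\dots,u_d^{n_k}\}$. By Lemma 3.2(i),
$$v^{n_k}-w_k=\frac{\lambda}{1-\lambda}(m_k-v^{n_k})\in C_{n_k}(v^{n_k}).$$
Lemma 3.2(ii) now gives $F_{n_k}(v^{n_k})\prec F_{n_k}(w_k)$, contrary to $w_k\in E_{n_k}$. □

Example 4.1 shows that strict quasiconvexity of the perturbed maps cannot be omitted. Their continuity cannot be omitted either.

**Example 5.1.** Let $S=[0,1]$ and $f(x)=(x,x)$, and let $z_n$ alternate between $1/2$ and $1$. Put $f_n=f$ except that $f_n(z_n)=(z_n-2,z_n)$. As in Example 4.1, $f_n\xrightarrow{\Gamma}f$.

If $f_n(u)\le f_n(x)$ and $u\ne x$, then $u<x$ and $x\ne z_n$. It follows that $f_n$ satisfies Definition 2.1 and that $z_n\in E_n$. However, $E=\{0\}$.

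The next example shows that Theorem 5.1 cannot be extended to convergence of the values.

**Example 5.2.** Let $1\le d<\infty$ and take $\varphi_n$ from Example 4.1. Define maps into $\mathbb R^{2d+1}$ by
$$f(x)=(x,-x,0),\qquad f_n(x)=(x,-x,-\varphi_n(x)).$$
Distinct points have incomparable values. Thus all the maps are regular and $E_n=E=S$. Also $f_n\xrightarrow{\Gamma}f$. The last coordinate of $f_n(z_n)$ is always $-1$, so external stability fails.

Finite dimension is necessary in Theorem 5.1, even for strictly convex real functions.

**Theorem 5.2.** *If $d=\infty$, there are uniformly bounded, continuous, strictly convex functions $f_n,f:S\to\mathbb R$ and distinct points $a,b\in S$ such that $f_n\xrightarrow{\Gamma}f$ and*
$$E=\{(a+b)/2\},\qquad E_n=\{a\}\ \text{ for odd }n,\qquad E_n=\{b\}\ \text{ for even }n.$$

*Proof.* Let $\{s_i\}$ be dense in $S$. Put $a=\sum_{i\ge1}2^{-i}s_i\in S$ and $L=\operatorname{span}\{s_i-a\}$. The space $L$ is infinite dimensional. For each $i$, we can write $a=2^{-i}s_i+(1-2^{-i})s_i'$ with $s_i'\in S$. By convexity,
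$$\text{for each }\xi\in L,\quad a+\tau\xi\in S\text{ for all small }\tau>0.\tag{5.1}$$
The midpoint $b$ of $a$ and any other point of $S$ also has property (5.1). Translate $S$ so that $b=-a$.

Let $T$ be the set of $p\in S$ for which some $\xi\in L$ satisfies $p+\tau\xi\notin S$ for all $\tau>0$. We claim that $T$ is dense in $S$. Given $x\in S$ and $r>0$, there is $\xi\in L$ with $\|\xi\|\le r$ and $x+\xi\notin S$, because balls in $L$ are not totally bounded. The last point of $S$ on $[x,x+\xi]$ belongs to $T$, which proves the claim. By (5.1),
$$p\notin a+\lambda(S-a)\qquad(p\in T,\ 0<\lambda<1).\tag{5.2}$$

Choose functionals $\ell_i\in X^*$ of norm at most one that separate the points of the separable space $\operatorname{span}S$. On this space define a continuous inner product, and two functions, by
$$\langle x,y\rangle=\sum_i2^{-i}\ell_i(x)\ell_i(y),\qquad f(x)=\langle x,x\rangle,\qquad h(x)=\min_{\tau\ge0}f(x-\tau a).$$
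The function $h$ is continuous and convex. It satisfies $0\le h\le f$ and $h(a)=0$, and it equals $f$ wherever $\langle x,a\rangle\le0$.

Let $n$ be odd, and choose a finite $1/n$-net $T_n\subseteq T$ of $S$. For $p\in T_n$, apply strict separation to (5.2) with $\lambda=n/(n+1)$. After normalization, this gives $\ell_p\in X^*$ with
$$\max_{x\in S}\ell_p(x-a)=1,\qquad \ell_p(p-a)>\frac n{n+1}.$$
The continuous affine function
$$\alpha_p(x)=f(x)-f(x-p)+f(a)\bigl(\ell_p(x-a)-1\bigr)$$
satisfies
$$\alpha_p\le f\text{ on }S,\qquad \alpha_p(a)\le0,\qquad \alpha_p(p)\ge f(p)-\frac{f(a)}{n+1}.$$
Define
$$f_n(x)=\max\Bigl\{h(x),\max_{p\in T_n}\alpha_p(x)\Bigr\}+\frac1n f(x-a).$$
This function is continuous and strictly convex, and its unique minimizer is $a$. Uniformly on $S$ we have $h\le f_n\le f+O(1/n)$, and uniformly on $T_n$ we have $f_n=f+O(1/n)$. For even $n$, make the same construction with $-a$ in place of $a$.

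Points of $T_n$ nearest to $x$ form a recovery sequence, which proves (a). Now let $x_n\to x$. If $\langle x,a\rangle\le0$, the bounds above give $f_n(x_n)\to f(x)$ along odd $n$. Otherwise the same holds along even $n$. This proves (b). □

## 6. Internal stability

In this section we first locate the efficient points that can be lost. Write $\partial_SE=E\cap\operatorname{cl}(S\setminus E)$ for the boundary of $E$ relative to $S$. If $d<\infty$, then $S=\operatorname{cl}\operatorname{int}S$, and hence
$$E=\partial_SE\cup\operatorname{cl}\operatorname{int}E.\tag{6.1}$$

**Theorem 6.1.** *Under the assumptions of Theorem 5.1,*
$$\partial_SE\subseteq\operatorname{Li}E_n.$$
*Moreover, $E_n\xrightarrow{K}E$ in each of the following cases:*

(i) *$E$ has empty interior;*

(ii) *$F$ is single-valued and $\dim Y\le d$;*

(iii) *$d\le1$;*

(iv) *the sets $\{u\in S:F_n(u)\preceq A\}$ are convex for all $n$ and all nonempty compact $A$.*

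*Proof.* Let $x\in\partial_SE$ and $r>0$. By Lemma 3.1(iii), there is $w_0\in S\setminus E$ with $D(w_0)\subseteq B(x,r)$.

Whenever $w_j\notin E$, the set $\{w\in S\setminus E:F(w)\prec F(w_j)\}$ is open in $S$. It is nonempty because it contains the initial part of a descent segment from $w_j$. We can therefore choose affinely independent points $w_0,\dots,w_d$ with
$$F(w_d)\prec\dots\prec F(w_0).$$
For large $n$, the sets $F_n(w_j^n)$ satisfy the same relations. Choose $u_n\in E_n\cap D_n(w_d^n)$. By Lemma 3.2(iii),
$$\operatorname{conv}\{w_0^n,\dots,w_d^n,u_n\}\subseteq D_n(w_0^n).$$
Lemma 4.1 shows that every cluster point of $\{u_n\}$ lies in $D(w_0)$. Hence $\limsup_n\operatorname{dist}(x,E_n)\le r$. As $r$ is arbitrary, $x\in\operatorname{Li}E_n$.

Case (i) now follows from (6.1) and Theorem 5.1.

In case (ii), the map $x\mapsto F(x)+\mathbb Re$ is a continuous injection of $E$ into $Y/\mathbb Re$, since distinct efficient points have incomparable values. This quotient has dimension less than $d$. By invariance of domain, $E$ has empty interior.

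For (iii) and (iv), fix $x\in E$, choose $u_n\in E_n\cap D_n(x^n)$, and let $u$ be a cluster point of $\{u_n\}$. It suffices to show that $u=x$. This is trivial if $d=0$. If $d=1$ and $u\ne x$, Lemma 4.1 applied to $[x^n,u_n]$ gives $u\in D(x)=\{x\}$, a contradiction.

In case (iv), let $\varepsilon>0$ and $A=F(x)+\varepsilon e$. Choose affinely independent $w_0,\dots,w_d$ near $x$ with $F(w_i)\prec A$. For large $n$, we have $F_n\preceq A$ on $\operatorname{conv}\{w_0^n,\dots,w_d^n,u_n\}$. Lemma 4.1 gives $F(u)\preceq F(x)+\varepsilon e$. Letting $\varepsilon\to0$, we obtain $u\in D(x)=\{x\}$. □

Thus any failure of lower convergence must involve interior points of $E$. In the plane, control of the perturbed map on one small disc forces an efficient point into that disc.

**Lemma 6.1.** *Under the assumptions of Theorem 5.1, let $d=2$ and $z\in\operatorname{int}E$. There are $r,\varepsilon_0>0$, with $B(z,r)\subseteq E$, having the following property. If $B\subseteq B(z,r)$ is an open disc, $N\subseteq\mathbb N$ is infinite, and*
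$$H(F_n(w),F(z))\le\varepsilon_0\qquad(w\in B,\ n\in N),$$
*then $B\cap E_n\ne\emptyset$ for all large $n\in N$.*

*Proof.* Choose $r$ with $\operatorname{cl}B(z,5r)\subseteq E$. For $p\in E\setminus\{z\}$, we have $z\notin D(p)$. Hence
$$2\varepsilon_0:=\min\{G(F(z),F(p)):r\le|p-z|\le5r\}>0.$$

Suppose that $B\cap E_n=\emptyset$ for infinitely many $n\in N$, and restrict attention to these indices. On $B$, the cones $C_n(v)$ are nonempty and convex, and they omit $0$. By continuity, a descent direction at $v\in B$ is also a descent direction at nearby points. A partition of unity therefore gives a continuous field of unit vectors $\xi_n$ on $B$ with
$$-\xi_n(v)\in C_n(v).$$

Pass to a subsequence on which the values of $\xi_n$ at the centre of $B$ converge. Choose orthonormal coordinates in which the centre is the origin and the limit is $(1,0)$. Let $s>0$ be smaller than the radius of $B$, and put
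$$v(\tau)=(0,\tau)\quad(0\le\tau\le s),\qquad p_1=(2r,s/10),\qquad p_2=(3r,-s/10).$$
Then $r\le|p_i-z|\le5r$ for $i=1,2$.

For large $n$, let $\alpha_{i,n}(\tau)\in(-\pi/2,\pi/2)$ be the argument of $p_i^n-v(\tau)$. Let $\theta_n(\tau)$ be a continuous argument of $\xi_n(v(\tau))$ with $\theta_n(0)\to0$. For large $n$,
$$\alpha_{2,n}(0)<\theta_n(0)<\alpha_{1,n}(0).$$
The slopes from $v(s)$ to $p_1$ and $p_2$ are $-9s/(20r)$ and $-11s/(30r)$, respectively. Thus $\alpha_{1,n}(s)<\alpha_{2,n}(s)$ for large $n$. By continuity, $\theta_n(\tau)=\alpha_{i,n}(\tau)$ for some $\tau$ and $i$, both depending on $n$.

The point $p_i^n$ then lies on the ray from $v(\tau)$ in the direction $\xi_n(v(\tau))$. Lemma 3.2(ii) gives $F_n(v(\tau))\prec F_n(p_i^n)$. By the triangle inequality for $G$,
$$2\varepsilon_0\le G(F(z),F(p_i))\le\varepsilon_0+H(F_n(p_i^n),F(p_i)).$$
This is impossible for large $n$. □

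**Theorem 6.2.** *Let $d\le2$, and let $F_n,F$ be regular.*

(i) *If $F_n\xrightarrow{\Gamma}F$ and (C) holds, then internal stability holds.*

(ii) *If $H(F_n(x),F(x))\to0$ for every $x\in S$, then $E_n\xrightarrow{K}E$.*

*Proof.* Condition (R) holds in both cases.

(i) Let $Z$ be the set of $x\in E$ for which the conclusion of internal stability holds. Equivalently, for each $\varepsilon>0$, infinitely many of the sets $E_n$ contain a point $u$ with
$$|u-x|\le\varepsilon,\qquad H(F_n(u),F(x))\le\varepsilon.$$
Since $F$ is continuous, $Z$ is closed. By (b), it contains $E\cap\operatorname{Li}E_n$. Theorem 6.1 therefore settles the case $d\le1$, and gives $\partial_SE\subseteq Z$ when $d=2$.

Let $d=2$ and $z\in\operatorname{int}E$. Take $r,\varepsilon_0$ from Lemma 6.1, and let $0<\varepsilon\le\varepsilon_0$. Take $\rho$ and $N$ from Lemma 4.2, decreasing $\rho$ so that $\rho\le\min\{r,\varepsilon\}$. By Lemma 6.1, $E_n$ meets $B(z,\rho)$ for all large $n\in N$. Thus $z\in Z$. By (6.1), $Z=E$.

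(ii) By Theorems 5.1 and 6.1 and by (6.1), it suffices to treat $d=2$ and $z\in\operatorname{int}E$. Take $r,\varepsilon_0$ as before. Let $\rho\le r$ be any positive radius such that $H(F(w),F(z))<\varepsilon_0$ on $B(z,\rho)$. The relatively closed sets
$$\{w\in B(z,\rho):H(F_n(w),F(z))\le\varepsilon_0\text{ for all }n\ge k\},\qquad k\in\mathbb N,$$
cover $B(z,\rho)$. By Baire's theorem, one of them contains an open disc. By Lemma 6.1, that disc meets $E_n$ for all large $n$. Since $\rho$ can be arbitrarily small, $z\in\operatorname{Li}E_n$. □

We now show that the dimension bounds in Theorem 6.1(iii) and Theorem 6.2(i) are sharp. Both examples use small, strictly convex auxiliary objectives to determine the order on $S$. Below, $\mathbf1=(1,\dots,1)\in\mathbb R^d$.

**Lemma 6.2.** *Let $d<\infty$ and fix $k$. For each $n$, let $P_n:S\to\mathbb R^d$, $q_n:S\to\mathbb R$ and $g_n:S\to\mathbb R^k$ be continuous. Suppose that $P_n$ and $q_n$ are uniformly bounded, that the components of $g_n$ are strictly convex, and that*
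$$g_n(u)\le g_n(x),\ u\ne x\quad\Longrightarrow\quad\|P_n(u)-P_n(x)\|_\infty<\frac{q_n(x)-q_n(u)}n.\tag{6.2}$$
*Choose $\varepsilon_n>0$ with $\|\varepsilon_ng_n\|_\infty\le1/n$ on $S$, and put*
$$f_n=\Bigl(P_n+\frac{q_n}n\mathbf1,\ -P_n+\frac{q_n}n\mathbf1,\ \varepsilon_ng_n\Bigr),\qquad f(x)=(x,-x,0).$$
*Then these maps are regular and uniformly bounded, $E=S$, and $E_n$ is the efficient set of $g_n$. Moreover, $f_n\xrightarrow{\Gamma}f$ provided that*

(i) *every point of $\operatorname{int}S$ belongs to $\operatorname{Li}\{x\in S:P_n(x)=x\}$;*

(ii) *every convergent sequence $\{x_n\}$ in $S$ has a subsequence along which $P_n(x_n)-x_n\to0$.*

*Proof.* By (6.2), $f_n(u)\le f_n(x)$ if and only if $g_n(u)\le g_n(x)$. Suppose this holds with $u\ne x$, and let $m$ lie strictly between $u$ and $x$. Every component of $g_n$ is strictly smaller at $m$ than at $x$. Applying (6.2) to $m$ and $x$ gives the same for the other components of $f_n$. Thus $f_n$ is regular.

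Distinct values of $f$ are incomparable, so $f$ is regular and $E=S$. Since lower limits are closed, (i) extends to all points of $S$ and gives (a). Condition (ii) gives (b). □

In the examples, $\Delta$ denotes the value at $u$ minus the value at $x$.

**Example 6.1.** Let $d=2$. Choose affine coordinates $(a,t)$ with $(\pm4,0)\in\operatorname{int}S$, and choose $R$ with $|a|,|t|\le R$ on $S$. For each $n$, put
$$\sigma=(-1)^n,\qquad \chi=\min\{1,\max\{0,\sigma a\}\},\qquad \lambda=t+R(\sigma a-3),$$
$$P_n(a,t)=\bigl(a,(1-\chi)t+\chi R\sin na\bigr),\qquad q_n(a,t)=t.$$
With $M=2R+12R^2n^2$, let $g_n$ consist of the four strictly convex functions
$$(t+2R)^2+a^2\pm Ma,\qquad \lambda^2+a^2\pm Ma.$$

To check (6.2), suppose that $g_n(u)\le g_n(x)$ and $u\ne x$. The first pair of functions gives
$$(M-2R)|\Delta a|\le-\theta\,\Delta t,\qquad \theta=t(u)+t(x)+4R\in[2R,6R].$$
Hence $\Delta t<0$ and
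$$|\Delta a|\le\frac{|\Delta t|}{2Rn^2}\le1.$$
In particular, $\Delta\lambda<0$. The second pair gives $\Delta(\lambda^2)\le0$, so $\lambda(x)>0$. Therefore $\sigma a>2$ at $x$ and $\sigma a>1$ at $u$. Thus $\chi=1$ at both points, and
$$\|\Delta P_n\|_\infty\le Rn|\Delta a|\le\frac{|\Delta t|}{2n}.$$
This proves (6.2).

The map $P_n$ fixes the curve $t=R\sin na$, which passes within $2\pi/n$ of every point of $S$. This gives condition (i) of Lemma 6.2. For condition (ii), choose the parity for which $\sigma a\le0$ at the limit point. Along that parity, $\chi(x_n)\to0$.

We thus obtain regular maps with $f_n\xrightarrow{\Gamma}f$ and $E=S$. At an interior point with $\lambda>0$, a small decrease of $t$ lowers all four components of $g_n$. Consequently, $E_n$ misses a fixed neighbourhood of $(4,0)$ for even $n$, and a fixed neighbourhood of $(-4,0)$ for odd $n$. Lower convergence fails along every subsequence.

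In dimension three or more, all interior solutions can disappear at once.

**Example 6.2.** Let $3\le d<\infty$. Choose coordinates $x=(a,y)\in\mathbb R^{d-2}\times\mathbb R^2$ with $|x|\le1/8$ on $S$. Let $\{c_n\}$ be dense in the disc $\{|c|\le1/8\}\subseteq\mathbb R^2$. For each $n$, put
$$\omega=(\cos na_1,\sin na_1),\qquad \omega^\perp=(-\sin na_1,\cos na_1),$$
$$p=\langle y-c_n,\omega\rangle,\qquad q=q_n=\langle y-c_n,\omega^\perp\rangle,\qquad P_n(a,y)=(a,c_n+p\,\omega).$$
Then $|p|,|q|\le1/4$, and $(a,p,q)$ determines $x$. For $d=3$, the map $P_n$ projects onto the helicoid $\{q=0\}$.

Let $g_n$ consist of the $4(d-2)$ functions
$$q+|y-c_n|^2+N|a|^2\pm(2n+1)p\pm(Nd+2n^2)a_i\qquad(1\le i\le d-2),$$
with independent signs, where $N=N(n)$ is chosen as follows. The functions $q\pm(2n+1)p$ are smooth, and are affine in $y$ for fixed $a$. Hence the second derivative of each component of $g_n$ in a direction $(\xi,\zeta)$ is at least
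$$2|\zeta|^2+2N|\xi|^2-\beta_n\bigl(|\xi||\zeta|+|\xi|^2\bigr)$$
on $S$, where $\beta_n$ does not depend on $N$. Take $N$ large enough that this is positive for $(\xi,\zeta)\ne0$. All the components are then strictly convex.

Suppose that $g_n(u)\le g_n(x)$ and $u\ne x$. We have
$$|y-c_n|^2=p^2+q^2,\qquad |\Delta(p^2)|\le|\Delta p|,\qquad \bigl|\Delta(|a|^2)\bigr|\le d\|\Delta a\|_\infty.$$
Maximizing over the signs and the index $i$ therefore gives
$$2n\bigl(|\Delta p|+n\|\Delta a\|_\infty\bigr)\le-\theta\,\Delta q,\qquad \theta=1+q(u)+q(x)\in[\tfrac12,\tfrac32].$$
Since $u\ne x$, it follows that $\Delta q<0$. Moreover,
$$\|\Delta P_n\|_\infty\le|\Delta p|+n\|\Delta a\|_\infty\le\frac{3|\Delta q|}{4n}.$$
This proves (6.2).

Given an interior point of $S$, a change of at most $\pi/n$ in $a_1$ makes $q=0$. For large $n$, this produces a fixed point of $P_n$ in $S$, so condition (i) of Lemma 6.2 holds. If $x_n=(a^{(n)},y^{(n)})\to(a,y)$, choose a subsequence along which $c_n\to y$. Along it,
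$$|P_n(x_n)-x_n|\le|y^{(n)}-c_n|\to0,$$
so condition (ii) holds as well.

We thus obtain regular, real analytic maps with $f_n\xrightarrow{\Gamma}f$ and $E=S$. At any interior point, move $y$ slightly in the direction $-\omega^\perp$. This keeps $a$ and $p$ fixed and lowers $q+q^2$, so it lowers every component of $g_n$. Hence
$$E_n\cap\operatorname{int}S=\emptyset\qquad\text{for every }n.$$
Both internal stability and lower convergence along a subsequence fail.

We can now state the complete result.

**Theorem 6.3.** *Let $S$ be a nonempty compact convex set of dimension $d$, and let $\dim Y\ge2$. Consider all regular maps $F_n,F:S\rightrightarrows Y$ satisfying (C) and $F_n\xrightarrow{\Gamma}F$.*

(i) *Upper convergence holds for all such maps if and only if $d<\infty$.*

(ii) *Internal stability holds for all such maps if and only if $d\le2$.*

(iii) *Lower convergence along a subsequence holds for all such maps if and only if $d\le1$.*

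(iv) *External stability holds for all such maps if and only if $d=0$.*

*Proof.* Sufficiency follows from Theorem 5.1, Theorem 6.2(i), Theorem 6.1(iii) and condition (a), respectively.

For necessity, Theorem 5.2 violates all four conclusions when $d=\infty$. For finite $d$, Example 6.2 violates those in (ii) and (iii) when $d\ge3$. Example 6.1 violates the one in (iii) when $d=2$, and Example 5.2 violates the one in (iv) when $d\ge1$. Lemma 4.3 transfers these constructions to $(Y,K)$. □

## 7. Conclusion

The four kinds of stability results in [9] do not follow from the gamma convergence defined there. For regular maps with values in a common compact set, and image spaces of dimension at least two, each has its own exact range of validity in terms of the dimension of the feasible set. In finite dimension, recovery sequences alone exclude spurious limit solutions and recover the relative boundary of the efficient set.

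For regular maps, pointwise convergence also recovers the interior of the efficient set when $d\le2$. We have not determined whether it does so when $3\le d<\infty$, since Example 6.2 concerns gamma convergence only. By Theorem 6.1, a counterexample would need an efficient set with nonempty interior and perturbed maps with nonconvex sublevel sets.
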